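# Twice the Dimension Is Enough: Optimal Sparse Uncertainty Sets and the Bárány–Katchalski–Pach Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertainty set built from a dictionary in $\mathbb R^d$ may need $2d$ atoms merely to offer some protection in every direction. We determine how much protection this budget guarantees. Every centered distribution on the dictionary admits $2d$ atoms whose support function dominates its mean absolute projection, in all directions and up to an absolute constant. Consequently, if the convex hull of a set contains the unit ball, then the hull of some $2d$ of its points contains the concentric ball of radius $c/\sqrt d$. Both the budget and the order of the radius are optimal. This proves the 1982 conjecture of Bárány, Katchalski and Pach on Helly's theorem for the diameter, and its counterpart for the quantitative Steinitz theorem. The best previous radius was of order $1/d$.

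## 1 Introduction

A robust model often contains far more perturbation directions than one can afford to keep. We ask: how much robustness survives when the budget is as small as possible and the decision problem is not known in advance?

Chumpitaz-Flores, Duong, Borrero and Hua [8] select directions by maximizing average coverage, and certify the worst direction afterwards. Their results leave open whether a small subset with good worst case coverage exists at all. We prove that it does, with an optimal guarantee.

The question is a quantitative form of Steinitz's theorem [5, 10, 17]. Our proof draws on constrained random walks from discrepancy theory [3, 4, 13] and on a convexity property of Minkowski subtraction used by Reis and Rothvoss [15].

**Contributions.**

- **Conceptually:** We show that $2d$ directions control any centered perturbation law, for all affine objectives at once and with a dimension-free loss.
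- **Geometrically:** We obtain the optimal order $\sqrt d$ in the quantitative Steinitz theorem and in Helly's theorem for the diameter.
- **Technically:** We sparsify a balanced family while absorbing the errors into nearly opposite pairs of atoms. This reduces the problem to a single scale.

## 2 Problem Setup

### 2.1 Atomic Sets

Let $v_1,\dots,v_N\in\mathbb R^d$ be the atoms, let $v_0=0$, and write $S_0=S\cup\{0\}$. As in [8], a subset $S\subseteq[N]$ defines
$$U_S(r)=r\operatorname{conv}\{v_j:j\in S_0\}.$$

### 2.2 Affine Robust Objectives

For a loss $b(x)+\langle u,q(x)\rangle$, the worst case over $u\in U_S(r)$ is
$$\Phi_S(x;r)=b(x)+r\max_{j\in S_0}\langle v_j,q(x)\rangle .$$
We seek one subset that works for every $b$, $q$ and feasible region.

## 3 Theoretical Guarantees

### 3.1 Dimension-Free Coverage

**Theorem 3.1 (Coverage with $2d$ atoms).** There is an absolute constant $C$ with the following property. If $\mu$ is a probability vector with $\sum_j\mu_jv_j=0$, then some $S\subseteq[N]$ with $|S|\le2d$ satisfies
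$$\sum_j\mu_j|\langle v_j,s\rangle|\le C\max_{j\in S_0}\langle v_j,s\rangle\qquad\text{for all }s\in\mathbb R^d .$$

*Sketch (full proof in Appendix C).* Take counterexamples with growing constants. Let $m$ measure how far the atoms are from lying on $d$ lines. A well-conditioned balanced family can be completed to a solution with $\delta m$ further atoms, for any fixed $\delta>0$. So no such family has $2d-\Omega(m)$ members. This forces those with $2d$ members to consist of nearly opposite pairs. Exchanging basis vectors then puts almost all atoms near the same $d$ lines. Their distance from $d$ lines is therefore $o(m)$, a contradiction.

### 3.2 Steinitz and Helly Theorems

Let $\mathbb B$ be the Euclidean unit ball.

**Theorem 3.2 (Quantitative Steinitz theorem).** If $Q\subseteq\mathbb R^d$ and $\mathbb B\subseteq\operatorname{conv}Q$, then at most $2d$ points of $Q$ have a convex hull containing $(c/\sqrt d)\mathbb B$, where $c>0$ is absolute.

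*Proof.* For each $\varepsilon\in\{\pm1\}^d$, write $\varepsilon/\sqrt d$ as the mean of a finitely supported distribution on $Q$. The average $\mu$ of these distributions is centered. The inequalities of Jensen and Khintchine give
$$\mathbb E_\mu|\langle v,s\rangle|\ge d^{-1/2}\,\mathbb E|\langle\varepsilon,s\rangle|\ge|s|/\sqrt{3d}.$$
Apply Theorem 3.1. For $s\ne0$ the maximum is positive, so the null atom is not needed. ∎

**Corollary 3.3 (Bárány–Katchalski–Pach conjecture).** If finitely many closed convex sets in $\mathbb R^d$ have a nonempty intersection of diameter at most 1, then at most $2d$ of them have an intersection of diameter at most $C\sqrt d$.

*Proof.* Put the origin in the intersection. The closed convex hull of the polars contains $\mathbb B$, so their convex hull contains $\mathbb B/2$. Apply Theorem 3.2 to their union and take polars again. ∎

**Corollary 3.4 (Robust value).** Suppose $E/\kappa\subseteq U_{[N]}(1)\subseteq E$ for an ellipsoid $E$ centered at the origin. Then some $S$ with $|S|\le2d$ satisfies, for every affine loss and all $x$ and $r$,
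$$\Phi_S(x;r)\le\Phi_{[N]}(x;r)\le\Phi_S(x;C\kappa\sqrt d\,r).$$

*Proof.* Map $E/\kappa$ to $\mathbb B$ and apply Theorem 3.2. ∎

### 3.3 Optimality

**Proposition 3.5.** Neither the budget nor the order of the radius in Theorem 3.2 can be improved.

*Proof.* Deleting a vertex of a cross-polytope leaves the origin outside the interior. Next, take any $2d$ unit vectors and a standard Gaussian $g$. By Šidák's inequality [16],
$$\Pr(\max_j|\langle v_j,g\rangle|\le a)\ge\Pr(|g_1|\le a)^{2d}.$$
For a large absolute $a$, this exceeds $\Pr(|g|\le\sqrt d/2)$. Some unit direction therefore has support at most $2a/\sqrt d$. ∎

## 4 Discussion

**How does this complement greedy coverage?** The guarantee in [8] compares the greedy subset with the best subset, on average over given directions. Theorem 3.1 bounds the best subset itself, in every direction.

**Why is the exact budget difficult?** Halving the excess over $2d$ can cost a constant factor, and repeating this multiplies the losses. Our proof instead improves a description of the original distribution and restarts the selection from it.

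## 5 Conclusions

The smallest budget that always allows protection in every direction already achieves the optimal order of protection. Finding such a subset efficiently remains open.

# Supplementary Material

## A Related Work

### A.1 Quantitative Convexity

Bárány, Katchalski and Pach [5] proved the Steinitz radius $d^{-2d}$ and conjectured Corollary 3.3. Ivanov and Naszódi [10] obtained $1/(5d^2)$ and stated Theorem 3.2 as a conjecture. Ivanov [9] obtained order $1/d$ for sets of $O(d)$ points, and Chang [7] reports $1/(2d+1)$ for arbitrary finite sets.

For the diameter, the factor $2d^2$ appears in [1]. With a larger linear budget, Brazitikos [6] obtained $O(d^{3/2})$, and $O(\sqrt d)$ for symmetric sets. Completing a basis by $d$ further vectors, as in Lemma C.6, is a standard device in this literature.

### A.2 Sparsification and Discrepancy

Reis and Rothvoss [15] approximate any zonotope by one with $O(d)$ generators. We use their idea that the volume of a Minkowski difference is separately convex in the generator lengths. We combine it with walks under adaptive linear constraints [3, 13], including constraints that control quadratic potentials [4]. The additional difficulties here are positivity and the exact count $2d$.

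## B Scope and Limitations

The proof is by contradiction. It gives neither an explicit constant nor a polynomial time algorithm. The robust consequences concern losses that are affine in the perturbation.

## C Proof of Theorem 3.1

### C.1 Conventions

Suppose the theorem is false, and take a sequence of instances whose best constants tend to infinity. We may assume that all $\mu_j>0$ and that the atoms span $\mathbb R^d$.

The symbols $O,o,\Omega,\Theta$ refer to a fixed nonprincipal ultrafilter on this sequence, and are uniform over rows and columns. Thus, for any scale $m\ge1$ depending on the instance, a nonnegative quantity is either $o(m)$ or $\Omega(m)$.

A number is *fixed* if it does not depend on the instance. Implied constants may depend on fixed numbers chosen earlier, while $C$ is absolute. An inequality that holds for every fixed $\delta>0$ also holds for some $\delta=o(1)$. We call this *diagonalizing*.

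- A *column* is a positive multiple $\alpha v_j$ of an atom, and its *cost* is $\alpha$. Lists of columns may repeat atoms, and columns may be split into parallel pieces.
- A *flow* is a finite list of columns with sum zero and total cost $O(1)$.
- A *reference flow* gives each atom $v_j$ total coefficient $\Omega(\mu_j)$. The letter $R$ always denotes one.
- A set $S$ is *sufficient* if $\sum_j[-\mu_jv_j,\mu_jv_j]\subseteq U_S(O(1))$.

Our standing assumption is that **no sufficient set has at most $2d$ atoms**. The scale $m$ is arbitrary until it is chosen in Section C.5.

### C.2 Matrix Tools

Weights $p_j>0$ *certify* a matrix $f$ if
$$|f_{ij}|\le p_j,\qquad \sum_jh_{ij}\le1\ \text{ for every }i,\qquad\text{where }h_{ij}=f_{ij}^2/p_j .$$
The *size* of $f$ is the infimum of $\sum p_j$, and $f$ is *light* if its size is $O(m)$. We write $\ell_2(\pi)$ for the space with squared norm $\sum\pi_ix_i^2$.

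A *class matrix* $c$ has at most one nonzero entry $c_j$ in each column, and satisfies $\sum_j|c_{ij}|=O(1)$. The columns with $c_{ij}\ne0$ form *class $i$*.

A matrix with $O(m)$ rows and columns is *negligible* if, for each fixed $\sigma>0$, it has $o(m)$ singular values above $\sigma$. It is *moderate* if the product of its singular values above 1 is $e^{O(m)}$.

We use six elementary facts.

**(F1)** Size is monotone in $|f|$. Moreover $\operatorname{size}(f+f')\le2\operatorname{size}f+2\operatorname{size}f'$ and $\operatorname{size}(Lf)\le\max(L,L^2)\operatorname{size}f$. On any $O(m)$ rows, a class matrix is light, and the Euclidean column norms of a light matrix sum to $O(m)$.

**(F2)** Multiply column $j$ by $w_j\ge0$ and divide row $i$ by $N_i$. Then $f$ stays light and $c$ stays a class matrix, provided
$$\sum_jw_jp_j=O(m),\qquad1+\sum_jw_j(h_{ij}+|c_{ij}|)=O(N_i).$$

**(F3)** If a matrix has rank at most $k$ and rows of norm at most 1 in $\ell_2(1/p)$, then its column maxima sum to at most $\sqrt{k\sum p_j}$. To see this, expand the rows in an orthonormal basis and use Cauchy–Schwarz.

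**(F4)** Nuclear norm $O(m)$, or squared Hilbert–Schmidt norm $O(m)$, implies moderateness. Moderateness is preserved by sums, products, submatrices and block assembly. A moderate square matrix with $|\det|\ge e^{-O(m)}$ has a moderate inverse.

For fixed $\delta$, a moderate matrix is a matrix of norm $O(1)$ plus one of rank at most $\delta m$. Hence its product with a negligible matrix is negligible. By Cauchy–Binet, a non-negligible matrix has a square submatrix of order $\Omega(m)$ with $|\det|\ge e^{-O(m)}$.

**(F5)** A matrix with $O(m)$ rows and columns is non-negligible in either of the following cases.

- Its rows have norm $O(1)$, and $\Omega(m)$ columns contain an entry of magnitude $\Omega(1)$. Indeed, $\Omega(m)$ of these entries lie in distinct rows and columns, so the nuclear norm is $\Omega(m)$, while the squared Hilbert–Schmidt norm is $O(m)$.
- It has $\Omega(m)$ columns of norm $\Omega(1)$, and the fourth powers of its singular values sum to $O(m)$. This test applies with any number of rows.

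**(F6)** Let $E$ have rows of norm $O(1)$, let $\sum_j|y_j|=O(m)$, and let $\Gamma$ be moderate or an identity. For fixed $\delta$, the matrix $E\Gamma y$ is a light matrix plus one of rank at most $\delta m$.

To prove this, use (F4) and project off the top $\delta m/2$ eigenvectors of $\sum y_jy_j^\top/|y_j|$. Weights proportional to $|y_j|$ certify the rest. If $\sum|y_j|=o(m)$, scaling and diagonalizing give size $o(m)$ and rank $o(m)$.

A *decomposition* of a list $(u_j)$ consists of vectors $e_i$, a class matrix $c$, a light matrix $f$ and a subspace $W$ of dimension $O(m)$, with
$$u_j\in\sum_i(c_{ij}+f_{ij})e_i+W. \tag{1}$$
Its *defect* is $\dim W$.

**Lemma C.1 (Changing axes).** For each row $i$, let $a_i$ be a combination of columns of class $i$, with coefficients $O(1)$ and total class entry 1. Then the list has a decomposition with the same $c$ and with $a_i$ in place of $e_i$.

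*Proof.* Modulo $W$ we have $a=e(I+E)$, where $E$ is light, say with weights $\pi$. If $i(j)$ is the class of $j$, we also have $u_j-c_ja_{i(j)}=e\varphi_j$ modulo $W$, with $\varphi$ light.

On $\ell_2(\pi)$, the rows of $E$ are functionals of norm at most 1, so $\|E\|_{HS}^2=O(m)$. Write $E=E_0+E_1$, where $E_1$ carries the singular values above $1/2$ and has rank $O(m)$.

Put $\beta=(I+E_0)^{-1}\varphi=\varphi-E_0\beta$. Then $u_j-c_ja_{i(j)}=a\beta_j$ modulo $W+\operatorname{range}(eE_1)$. Cauchy–Schwarz gives $\sum_j\|\beta_j\|_{\ell_2(\pi)}=O(m)$. Apply (F6) to $E_0\beta$. ∎

**Lemma C.2 (Removing a low rank part).** Suppose functionals $x_i$ take the values $c+f+\ell$ on a list, with $f$ light and $k=\operatorname{rank}\ell=O(m)$. There is a set $A$ of at most $2k$ rows such that subtracting combinations of $(x_a)_{a\in A}$ from the other functionals gives them values $c+f'$, with $f'$ light.

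*Proof.* Let $r_i=(f_i+\ell_i,\mathbf 1_i)\in\ell_2(1/p)\oplus\ell_2$. Choose $A$ to maximize the volume of the parallelepiped on $(r_a)_{a\in A}$, divided by $3^{|A|}$.

Each chosen vector is at distance at least 3 from the span of the others. So their inverse Gram matrix has trace at most $|A|/9$. All $r_i$ lie within $\sqrt2$ of a $k$-dimensional space, so the smallest $|A|-k$ Gram eigenvalues sum to at most $2|A|$. Hence $(|A|-k)_+^2\le2|A|^2/9$, and $|A|\le2k$.

For $i\notin A$, maximality gives $|r_i-\sum_a\kappa_{ia}r_a|\le3$. Then $|\kappa_i|\le3$, which makes $\sum_a\kappa_{ia}c_a$ light. The rows $\ell_i-\sum_a\kappa_{ia}(f_a+\ell_a)$ have norm at most 4 and rank at most $3k$. They form a light matrix by (F3). ∎

### C.3 A Constrained Walk

Let $I$ and $J$ be disjoint finite sets, with weights $p_i>0$ on $I$ and $p_i=1$ on $J$. Give pairs $(\lambda,s)\in\mathbb R^n\times\mathbb R^I$ the squared norm
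$$|\lambda|^2+q^{-1}\sum_Ip_is_i^2 .$$
For $i\in I\cup J$, let $z_i$ be a linear map from this space to $\mathbb R^2$, with $\|z_i\|_{HS}^2\le qD_i$ and $D_i\ge1$. Put $M=\sum p_iD_i$. At a position $\xi$, put $\mathcal E=\sum p_i|z_i(\xi)|^2$.

**Lemma C.3 (Walk).** Let $0<\varepsilon,\rho\le1$, and let $k$ homogeneous linear equations be given. At each position there is a subspace of *permitted steps* satisfying these equations, of dimension at least
$$n-k-1-C\mathcal E/(\varepsilon\rho)^2 .$$
The $s$-part of a permitted step has norm at most $\rho|\lambda|$. Along a walk from 0 with permitted steps $\zeta$,
$$\mathcal E=\sum_\zeta\sum_ip_i|z_i(\zeta)|^2 .$$
Suppose also that $\sum\zeta\otimes\zeta\preceq100\,\mathrm{Id}$, that $q\le\varepsilon^2/100$, and that $|z_i(\zeta)|\le\varepsilon/2$ for $i\in J$. Then $\mathcal E\le100qM$, and the position satisfies
$$s_i\ge5|z_i|-8\varepsilon D_i\ \ (i\in I),\qquad|z_i|\le\varepsilon\ \ (i\in J),\qquad\sum_Ip_i|s_i|\le200qM/\varepsilon. \tag{2}$$

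*Proof.* Require the $s$-part of $\zeta$ to equal $L\zeta$, where
$$(L\zeta)_i=2\langle z_i(\xi),z_i(\zeta)\rangle/(\varepsilon D_i).$$
This leaves dimension at least $n$. Since $\|L\|_{HS}^2\le4\mathcal E/\varepsilon^2$, we can require $\zeta$ to be orthogonal to all singular directions of $L$ with singular value above $\rho/2$. This gives the bound on the $s$-part.

Also impose the $k$ equations, the equation $\sum p_i\langle z_i(\xi),z_i(\zeta)\rangle=0$, and $z_i(\zeta)=0$ for the at most $4\mathcal E/\varepsilon^2$ indices $i\in J$ with $|z_i(\xi)|\ge\varepsilon/2$.

The identity for $\mathcal E$ follows, and telescoping gives
$$s_i=\Big(|z_i(\xi)|^2-\sum_\zeta|z_i(\zeta)|^2\Big)\Big/(\varepsilon D_i).$$
Now use $\sum_\zeta|z_i(\zeta)|^2\le100qD_i$ and $a^2/b\ge5a-7b$. ∎

**Random walk.** The $\lambda$-part of a step is $\tau\Pi\sigma$. Here $\sigma$ is a vector of independent signs, and $\Pi$ projects onto the $\lambda$-parts of the permitted steps that satisfy any further equations we impose. Each step takes time $\tau^2$.

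Within each instance we let $\tau\to0$. By the martingale law of large numbers, sums of quadratic terms approach the sums of their conditional means. Thus the hypotheses on the steps hold up to time 21, with probability tending to one. Closed conclusions pass to the limit by compactness.

**Box walk.** This is the random walk with $\sum\lambda_j=0$, in which a coordinate is frozen on reaching $-1$ or $1/2$. It stops when $9n/10$ coordinates are frozen.

If the other equations cost at most $n/20$ dimensions, then $|\lambda|^2$ grows at rate at least $n/20$. So the walk stops by time 20. The zero sum then forces at least $n/5$ coordinates to equal $-1$.

### C.4 Thinning a Flow

A *frame* of $R$ over a flow $F$ is a decomposition of $R$ together with extra vectors $b_i$ ($i\in I$), subject to three conditions:

- The rows split into *soft* rows $I$ and $O(m)$ *hard* rows $J$, and $c$ vanishes on $J$.
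- The vector $b_i$ has class entry $-1$ in row $i$.
- All $e_i$ and $b_i$ are nonnegative combinations of columns of $F$, using each column with total coefficient $O(1)$.

By (F1), any $O(m)$ soft rows can be made hard by moving their class entries into $f$.

In the next lemma we may prescribe $O(1)$ light matrices on $F\cup R$, and nonnegative weights on $F\cup R$ of total $O(m)$. These data and the frame determine weights $\hat p$ on $R$, of total $O(m)$, that dominate the prescribed and certifying weights. For a subset $\mathcal C\subseteq R$ we may then prescribe:

- vectors $y_j\in\mathbb R^{k'}$;
- vectors $\alpha_j$ in a Euclidean space, with $|\alpha_j|=O(\hat p_j)$;
- at most three *marked* rows for each $j\in\mathcal C$;
- row weights $\pi_i\ge0$ of total at most $m$.

Let $k$ be the defect plus $k'$.

**Lemma C.4 (Thinning).** There is a fixed $\theta_0>0$, depending only on the row sums of $|c|$ and the coefficient bound of the frame, with the following property. For each fixed $\delta>0$ there is a fixed $q_0>0$ such that, for each fixed $0<\theta\le\theta_0$, after splitting columns, there are $t_j\ge0$ ($j\in\mathcal C$) and reals $s_i$ ($i\in I$) satisfying (a)–(d). Here
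$$N_i=1+s_i^++\sum_jt_j|c_{ij}|\ \text{ on }I,\qquad N_i=1\ \text{ on }J.$$

**(a)** In $F\cup\theta R$, replace $\theta u_j$ by $t_ju_j$ for $j\in\mathcal C$. Adding suitable multiples of $e_i$ and $b_i$, of magnitude $O(N_i)$, gives a flow $F'$. It contains $F/2$ together with $\Omega(N_i)(e_i+b_i)$ for all $i\in I$. Its weights satisfy the hypotheses of (F2) for $c$ and the prescribed matrices. The prescribed weights have total $O(m)$ on $F'$.

**(b)** We have $\sum t_j\hat p_j=\theta\sum_{\mathcal C}\hat p_j$ and $t_j\hat p_j\le2q_0$. At most $C(k+1)+\delta m$ indices satisfy $0<t_j\hat p_j<q_0$.

**(c)** We have $\sum t_jy_j=\theta\sum y_j$ and $\sum[-y_j,y_j]\subseteq O(1)\sum[-t_jy_j,t_jy_j]$. If $\mathcal C=R$, the atoms of $F'$ are sufficient.

**(d)** We have $|\sum(t_j-\theta)\alpha_j|^2\le m$ and
$$\sum_{i\in I}\Big(\pi_i+\sum_{j\text{ marks }i}t_j\hat p_j\Big)s_i^+=O(m).$$

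For small $\theta$, part (b) leaves at most $C(k+1)+2\delta m$ nonzero $t_j$. By (c) and the standing assumption, **a frame of defect $k$ over $F$ implies**
$$|F|+C(k+1)+\delta m>2d\qquad\text{for every fixed }\delta>0. \tag{3}$$

*Proof.* Put $g_i=e_i+b_i$ for $i\in I$. For a column $j$ of class $i$, put
$$g_j=u_j+c_j^-e_i+c_j^+b_i+|c_j|g_i ,$$
and put $g_j=u_j$ if $j$ has no class. All these vectors have zero class entry. Modulo $W$, their coordinates form a light matrix $\hat f$.

Extend the certifying weights and the matrices $h$ additively to these combinations, for $f$ and for each prescribed matrix, and sum them. Add the prescribed weights and $m$ times the cost to the weights. After scaling by constants we obtain $\hat p$ and $\hat h$ with
$$\hat f_{ij}^2\le\hat p_j\hat h_{ij},\qquad0\le\hat h_{ij}\le\hat p_j,\qquad\sum_j\hat h_{ij}\le1,\qquad P:=\sum_j\hat p_j=O(m),$$
where $j$ ranges over $R$ and $I$.

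For coefficients $(\lambda,s)$ on $\mathcal C$ and $I$, let
$$z_i=\big((\hat f(\lambda,s))_i,\ (\hat h(\lambda,s))_i\big).$$
We impose $\sum\lambda_jy_j=0$ and require the total $W$-component to vanish. These $k$ equations give
$$\sum_j\lambda_jg_j+\sum_is_ig_i=\sum_iz_i^{(1)}e_i. \tag{4}$$

*Step 1: rounds.* Start from $t\equiv\theta$, splitting columns so that $\theta\hat p_j<q_0$. Put $n_0=C(k+1)+\delta m$. While the number $n$ of indices with $0<t_j\hat p_j<q_0$ exceeds $n_0$, perform the following round.

Take the half of these indices with smallest $t_j\hat p_j$. They satisfy $t_j\hat p_j\le q:=\min(q_0,2P/n)$. Run the box walk on their relative changes, preserving $\sum t_j\hat p_j$, with
$$\rho=1,\qquad D_i=2\Big(1+\sum_jt_j\hat h_{ij}\Big),\qquad\varepsilon_n=\varepsilon'(n_0/n)^{1/4}.$$
The bounds on $\hat f$ and $\hat h$ give $\|z_i\|_{HS}^2\le qD_i$. Each round reduces $n$ by a constant factor. Given a small fixed $\varepsilon$, we can therefore choose a fixed $\varepsilon'$ with $\sum\varepsilon_n\le\varepsilon/48$.

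Let $s$ be the total over the completed rounds, and let $S_i$ be the sum of their values $|z_i|$. We maintain
$$s_i\ge4S_i-\varepsilon\ \ (i\in I),\qquad S_i\le\varepsilon\ \ (i\in J),\qquad\sum_I\hat p_i|s_i|\le m. \tag{5}$$
Under (5), the second component of $z_i$ gives $\sum_jt_j\hat h_{ij}\le1+S_i+\varepsilon$. Thus $D_i\le2(3+S_i)$ and $M=O(m)$, independently of $q_0$ and $\theta$.

Also $q/\varepsilon_n^2=O(\sqrt{q_0})$. For small $q_0$, Lemma C.3 applies, and summing (2) over the rounds restores (5).

Each walk loses at most $k+C+O(\sqrt{q_0})m$ dimensions. By the choice of $n_0$ and $q_0$, this is an arbitrarily small absolute fraction of $n_0$.

*Step 2: part (d).* One further equation removes the first order change of $|\sum(t_j-\theta)\alpha_j|^2$. This quantity then grows by $O(qm)$ per round, hence by $O(\sqrt{q_0}\,m)$ in all.

Let $\omega_i$ be the bracket in (d) at the start of a round. One equation prevents the change of $t$ from altering $\sum\omega_i(s_i+\varepsilon)$, evaluated at the old $s$. Another removes the first order change of $\sum\omega_i|z_i|^2/D_i$, which then stays below $100q\sum\omega_i$.

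In the round, $s_i$ grows by at most $|z_i|^2/(\varepsilon_nD_i)$, and $\omega_i$ grows by a factor at most $3/2$. So $\sum\omega_i(s_i+\varepsilon)$ grows by $O(qm/\varepsilon_n)$. These increments sum to $O(m)$.

*Step 3: domination in one round.* In this step $n$ is the number of moving coordinates. Put $Q=[-1,1]^n$ and $Q_w=\prod[-w_j,w_j]$. Let $\eta=c_1(n_0/n)^{1/12}$, with $c_1$ a small absolute constant.

Let $V$ be the set of $\lambda$ such that both $\lambda$ and $-\lambda$ extend, by some $s$, to a solution of the $k$ equations and of (2) with $M$ doubled. This set is closed, convex and symmetric. We show that the round can end at relative weights $w$ satisfying
$$(1-C\eta)Q\subseteq Q_w+\eta^{-2}V. \tag{6}$$

First we bound the measure of $V$. Run the random walk for time 1 with two copies of the rows, one for each sign of $\lambda$. It ends in $V$, and by Step 1 it loses at most $\eta^{12}n$ dimensions. Comparing it with the unprojected walk shows that a standard Gaussian has mean squared distance at most $\eta^{12}n$ from $V$.

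A ball of squared radius $2\eta^{12}n$ is covered by $e^{\eta^2n}/2$ translates of $\eta^3Q$, as one sees by rounding coordinates toward zero. Translation cannot increase the Gaussian measure of a symmetric convex set [2]. Hence $V+\eta^3Q$ has Gaussian measure at least $e^{-\eta^2n}$.

By Kanter's theorem [11], the uniform probability on $Q$ gives every symmetric convex set at least its standard Gaussian measure. Therefore $K=\eta^{-2}((V+\eta^3Q)\cap Q)$ satisfies
$$\operatorname{vol}(K+2Q)\le e^{3\eta^2n}\operatorname{vol}K .$$

Write $A\ominus B=\{x:x+B\subseteq A\}$, and define
$$\Psi(w)=\int_0^\infty\operatorname{vol}\big((K+Q_w)\ominus rQ\big)\,e^{\eta nr}\,dr .$$
This function has the following properties.

- It is increasing in each variable. It is log-concave, since it is a marginal of a log-concave function of $(x,r,w)$ [14].
- It is convex in each $w_j$ separately. Indeed, a chord of the integrated body in direction $j$ has length $(\ell+2w_j)_+$, with $\ell$ independent of $w_j$.
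- It satisfies $\Psi(\mathbf 1)\ge(e^{\eta n}-1)\operatorname{vol}K/(\eta n)$.
- It satisfies $\sum_j\partial_j\Psi=\eta n\Psi+\operatorname{vol}(K+Q_w)$, because $(A+aQ)\ominus rQ=A\ominus(r-a)Q$ for convex $A$ and $r\ge a$.

We may treat $\Psi$ as smooth, by averaging against a smooth log-concave kernel of vanishing width.

While $\Psi\ge e^{-\eta n/2}\Psi(\mathbf 1)$, the partial derivatives of $\log\Psi$ sum to at most $2\eta n$. At each step of the box walk, hold still the $n/100$ coordinates with the largest derivatives, and remove the first order change of $\Psi$. The squares of the remaining derivatives sum to at most $C\eta^2n$.

The Hessian of $\log\Psi$ is negative semidefinite, and its diagonal entries are at least $-(\partial_j\log\Psi)^2$. So $\log\Psi$ falls by at most $C\eta^2n$ during the walk. In particular, the assumed lower bound on $\Psi$ persists.

Let $r_*$ be the largest $r$ with $rQ\subseteq K+Q_w$. By symmetry the integrand vanishes beyond $r_*$, so
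$$\Psi(w)\le e^{3\eta^2n+\eta nr_*}\operatorname{vol}K/(\eta n).$$
Thus $r_*\ge1-C\eta$. Since $K\subseteq\eta^{-2}V+\eta Q$, this proves (6).

*Step 4: conclusion.* Let $z$ be the total over all rounds. To $F\cup\theta R$ add the zero combination
$$\sum(t_j-\theta)g_j+\sum s_ig_i-\sum z_i^{(1)}e_i .$$
For small $\theta_0$ and $\varepsilon$, (5) gives the claims in (a) about coefficients and costs. The bound $\sum_jt_j\hat h_{ij}+\sum_ls_l^+\hat h_{il}=O(1+S_i)=O(N_i)$ gives the hypotheses of (F2). Part (b) holds by construction.

For (c), iterate (6), noting that $\sum\eta$ and $\sum\eta^{-2}\varepsilon_n$ are bounded. Every $\lambda\in[-\theta,\theta]^{\mathcal C}$ can then be written as $\lambda'+\lambda''$, with $|\lambda'_j|\le Ct_j$ and $\sum\lambda''_jy_j=0$. This gives the zonotope inclusion.

Applying (4) to $-\lambda''$ gives
$$\sum\lambda''_jg_j=\sum s''_ig_i-\sum z''_ie_i .$$
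Here $s''_i\ge|z''_i|-O(N_i)$ on $I$, $z''_i=O(1)$ on $J$, and $\sum\hat p_i|s''_i|=O(m)$.

So $\sum\lambda_ju_j$ is a combination of the columns of $F'$ with coefficients at least $-O(1)$ and cost $O(1)$. Adding a bounded multiple of the zero sum $F'$ makes all coefficients nonnegative. If $\mathcal C=R$, this proves sufficiency. ∎

### C.5 Pairs, Bases and the Choice of Scale

A row is *$\eta$-paired* for $F$ if its class contains exactly two columns of $F$, their class entries have opposite signs, and the smaller magnitude is at least $1-\eta$ times the larger.

**Lemma C.5 (Pairs).** Let $F$ be a flow with $|F|\le2d$. Suppose $F\cup R$ has a decomposition with at most $d$ rows, each satisfying $\sum_{j\in F}|c_{ij}|=\Omega(1)$. For fixed $\eta\in(0,1)$, all but $O(m)$ rows are $\eta$-paired.

*Proof.* Suppose that $n$ rows are unpaired, with $n/m\to\infty$. We define disjointly supported combinations of columns of $F$, called *moves*. Each has zero class entry and has coefficient 1 on one column, its *target*.

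- A column without a class is a move.
- Within each class, pair up columns of equal sign as far as possible. In each pair, the column with smaller class entry, minus a multiple of the other, is a move.
- In an unpaired class with exactly two columns of opposite signs, the smaller plus a multiple of the larger is a move.

Let $a$ count the columns without a class, and put $b=\sum_i(q_i-2)_+$, where class $i$ has $q_i$ columns of $F$. Suppose $|F|>2d-n/4$. Then fewer than $a+b+n/4$ classes are singletons. A class with $q_i\ge3$ yields at least $(q_i-2)/2$ moves, and an unpaired class with two columns yields one. So there are at least $3n/16$ moves.

Make the unpaired rows hard. In each of them, the non-target columns of some sign carry at least a quarter of the class mass. Take their normalized sum as $e_i$, changing the sign of the row if necessary. In each paired row, take the two normalized columns as $e_i$ and $b_i$. Lemma C.1 gives a decomposition with these axes.

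If $|F|>2d-n/4$, run the box walk on the $n/12$ moves of smallest certifying weight, with weights enlarged to dominate $m$ times the cost. Use the identity (4) and only the first component of $z_i$. Here $q=O(m/n)$, $D_i=2$ and $M=O(n)$. For a small fixed $\varepsilon$, the walk loses only $O(m)=o(n)$ dimensions. It removes $\Omega(n)$ targets, and every non-target column keeps at least $\eta/4$ of its weight.

In either case we have a flow with $2d-\Omega(n)$ columns. At scale $n$, there is a frame of $R$ over it with defect $O(m)=o(n)$. This contradicts (3). ∎

A flow $F$ is *regular* if it contains a basis $e_1,\dots,e_d$ in which $F\cup R$ has coordinate matrix
$$X=c+f+E\Gamma y. \tag{7}$$
Here $c$ is a class matrix, $f$ is light, $E$ has rows of norm $O(1)$, $\Gamma$ is moderate, and $\sum|y_j|=O(m)$. On the basis columns we may take $c$ to be the identity and $f=y=0$. A regular flow is *reduced* if it has at most $2d$ columns.

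**Lemma C.6 (Reduction).** The columns of a regular flow can be given weights $w_j\ge0$ that make it reduced, with $1+\sum_jw_j|c_{ij}|=O(w_{e_i})$. The weights of any $O(m)$ chosen columns can be made to sum to $O(m)$.

*Proof.* Consider the polyhedron
$$w\ge0,\qquad\sum w_ju_j=0,\qquad w_{e_i}\ge\kappa\Big(1+\sum_jw_j(|c_{ij}|+h_{ij})\Big)\quad(i\le d).$$
It contains $\mathbf 1$ for a small fixed $\kappa$. Take a vertex minimizing the sum of $m$ times the cost, $\sum w_j(p_j+|y_j|)$, and the chosen weights. It has at most $2d$ nonzero coordinates. Regularity follows from (F2). ∎

In a reduced flow, Lemma C.5 shows that all but $O(m)$ rows are $\frac12$-paired. We call the second column of such a row its *partner*, and normalize it to obtain $b_i$. By (F6), there are frames of defect at most $\delta m$ over a reduced flow, for every fixed $\delta$.

**The scale.** From now on, $m$ is the least positive integer with the following property. Some list of columns has sum zero, total cost at most 2, coefficient at least $\mu_j$ on each atom, and a representation (1) with at most $d$ rows in which
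$$\sum_j|c_{ij}|=1\text{ for every row},\qquad\operatorname{size}f\le m,\qquad\dim W\le m. \tag{8}$$
Taking no rows shows that $m\le d$.

**Proposition C.7 (A basis).** There is a regular reference flow $R$ with coordinate matrix
$$X=c+f+EY^{-1}y. \tag{9}$$
Here $G$ is a set of $O(m)$ rows, and $y:\mathbb R^d\to\mathbb R^G$ is linear and vanishes on $e_i$ for $i\notin G$. The matrix $Y=(y(e_l))_{l\in G}$ has columns of norm $O(1)$ and a moderate inverse. Every class outside $G$ contains a column with class entry $-\Theta(1)$. Moreover $m\to\infty$.

*Proof.* Start from the list $R_0$ in (8). The polyhedron
$$w\ge0,\qquad\sum w_ju_j=0,\qquad\sum_jw_j(|c_{ij}|-h_{ij}/2)\ge1/2\quad\text{for every row }i$$
contains $\mathbf 1$. A vertex minimizing $m\cdot\text{cost}+\sum w_jp_j$ gives a flow $F$ with $|F|\le2d$. Divide each row by its class mass in $F$. By (F2), Lemma C.5 applies.

Discard the unpaired rows by adding their axes to $W$. By Lemma C.1, we may take the positive columns of the pairs as axes. There are at most $d$ axes, and together with $W$ they span $\mathbb R^d$. So discarding $O(m)$ more makes them independent.

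Apply Lemma C.2 to functionals dual to these axes. We obtain $d-D$ axes $e_i$, with $D=O(m)$, and dual functionals $x_i$ taking values $c+f$ on $R_1=R_0\cup F$. This is a frame of $R_1$ over $F$ of defect $D$.

Let $y$ be the quotient map by these axes. Put the quotient in Lewis position [12], so that $\sum_{R_1}y_jy_j^\top/|y_j|=I$. This is achieved by minimizing $\sum|Ty_j|-\log|\det T|$. Then $\sum|y_j|=D$. Cauchy–Binet and Hadamard's inequality give
$$\sum_{|B|=D}|\det y_B|\ge1 .$$

Apply Lemma C.4 with $\mathcal C=R_1$, prescribing $f$, the vectors $y_j$ and the weights $|y_j|$. It selects $O(m)$ columns with $|t_jy_j|=O(1)$. Comparing zonotope volumes in (c) shows that some $D$ of them have quotient determinant at least $e^{-O(m)}$ in magnitude. Take these as $e_l$, $l\in G$.

Put $R=F'\cup R_1$, and rescale the other axes to their weights in $F'$. The coordinates on $G$ are $Y^{-1}y$, and the others are $x_i-(x_i(e_l))_{l\in G}Y^{-1}y$. By (a) and (b), the rows $(x_i(e_l))_l$ have norm $O(1)$. This proves (9), and (a) supplies the negative class entries.

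Finally suppose $m=O(1)$. Reduce $R$ by Lemma C.6. The rows of (7) then have $\ell_1$ norm $O(1)$, so the zonotope of $R$ lies in $O(1)\sum[-e_i,e_i]$. Adding a bounded multiple of the reduced flow shows that its atoms are sufficient, a contradiction. ∎

Since $m\to\infty$, (3) shows that **every reduced flow has $2d-o(m)$ columns**.

### C.6 Rigidity of Reduced Flows

**Lemma C.8 (Matching).** Let $F$ be reduced and let $T_0$ be a set of $O(m)$ rows. There is a set of rows $T\supseteq T_0$, containing all rows without a partner, with the following property.

Let $\mathcal V$ consist of the columns of $F$ other than the basis columns and partners of rows outside $T$. All but $o(m)$ columns of $\mathcal V$ can be matched, each basis column to a non-basis column, so that the sums of any $O(m)$ matched pairs form a negligible matrix on any $O(m)$ rows of $T$.

*Proof.* Fix $K\ge1$ and a small $\delta>0$. By diagonalizing, it suffices to leave $C\delta m$ columns unmatched, and to show that any $Km$ pair sums on any $Km$ rows of $T$ have at most $C\delta m$ singular values above $\delta$.

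Choose a much smaller fixed $\delta'$, and decompose $F\cup R$ with defect at most $\delta'm$. Use the notation $g_i,z_i,\hat p$ of Lemma C.4, with weights defined on the columns of $F$ as well. Put $\varepsilon=10^{-3}$ and $q=10^{-8}$.

Make hard the rows of $T_0$, the rows without a partner, and the rows with $\hat p_i\ge q/8$. Then the partners of soft rows contribute at most $q/2$ to the squared norm of any soft row of $f$.

*Step 1: few rows have large errors.* Let $V_0$ be the $O(m)$ non-basis columns that are not partners of soft rows. We claim that there is a subspace $\Lambda\subseteq\mathbb R^{V_0}$ of codimension at most $C\delta'm$ on which all rows of $f$ have norm $O(1)$, and all but $O(m)$ have squared norm at most $q/2$.

Hold still the $\delta'm$ columns of $V_0$ with largest weight. The rows then have norm $O(1)$. Run the random walk for time 1, changing the weight of column $j$ by $\theta\lambda_j$, and include each $\theta\lambda_j$ as an extra hard row.

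Lemma C.3 applies with $D_i=4$, $M=O(m)$, and $O(\theta^2)$ in place of $q$. Choose $\rho$ small, then $\theta$ small. The walk loses at most $3\delta'm$ dimensions. By (2), (4) and (F2), its outcome is a flow satisfying the hypotheses of Lemma C.5.

Let $\bar\Pi$ be the mean of $\Pi$ over time and outcomes. Let $\Lambda$ be spanned by its eigenvectors with eigenvalue at least $1/2$. Its codimension is at most $6\delta'm$.

Suppose a soft row has squared norm above $q/2$ on $\Lambda$. Then $z_i^{(1)}$ has variance at least $\theta^2(q/8-O(\rho^2))$ and fourth moment $O(\theta^4)$. Also $\mathbb E|s_i|=O(1)$. So with probability $\Omega(1)$ we have both $|z_i^{(1)}|=\Omega(1)$ and $s_i=O(1)$.

The two class entries of this row become $1+s_i-z_i^{(1)}$ and $-(\beta_i+s_i)$, where $-\beta_i$ was the partner's entry. Apply Lemma C.5 with a sufficiently small fixed $\eta$, both to $F$ and to the worst outcome. It shows that only $O(m)$ rows can have squared norm above $q/2$. This proves the claim.

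Let $T$ consist of these rows and the hard rows, and move its class entries into $f$. Then $2|T|-o(m)\le|\mathcal V|\le2|T|$.

*Step 2: removing columns one at a time.* Choose small fixed $\sigma$ and $\rho$, and then $r=\Theta(m)$ with $r/m$ sufficiently small.

Apply Lemma C.3 with the rows outside $T$ as $I$, with $J=\emptyset$, with $D_i=2$, and with only the first component of $z_i$. The variables $\lambda$ are the weight changes of the non-basis columns of $\mathcal V$, restricted to $\Lambda$ on $V_0$. Require the $W$-components of $\lambda$ and of $s$ to vanish separately. Through (4), each step induces a change of weights on $\mathcal V$.

Impose the following further equations on each step.

- The step, its $\lambda$-part, and its induced change are orthogonal to their respective predecessors.
- The step is orthogonal to the top $\delta'm$ singular directions of $\zeta\mapsto(z_i(\zeta))_{i\in I}\in\ell_2(\hat p)$.
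- The induced change, and the change induced by $\lambda$ alone, vanish on columns whose weight has left $[1/2,2]$.

Let $P$ be the orthogonal projection of $\mathbb R^{\mathcal V}$ onto the resulting space of changes, measured relative to the current weights.

Suppose some $u$ has $P_{uu}\ge1/3$ and $P_{uv}\le P_{uu}-\sigma$ for all $v\ne u$. Then take the step $-P\mathbf 1_u/P_{uu}$. It removes $u$ and multiplies every other weight by at least $\sigma$.

The absolute change has squared norm at most 12, so the step adds $O(1)$ to $\mathcal E$. By orthogonality, at most $48r$ weights leave $[1/2,2]$ during $r$ steps. Hence (2) holds throughout these steps, and
$$\operatorname{tr}P\ge|\mathcal V|/2-C\delta'm. \tag{10}$$

Suppose $r$ steps are possible. We obtain a flow with at most $2d-r$ columns, each keeping at least $\sigma/2$ of its weight.

The $\lambda$-part of each step gives an exact linear relation among the columns of $F$. Arrange the coefficients in a matrix $H$, with one column for each step. Its rows have norm $O(1)$, because the $\lambda$-parts are orthogonal.

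The block $\Delta$ of $H$ on the removed columns is triangular. Its diagonal entries have magnitude at least $1/4$, since the $s$-part contributes at most $4\sqrt q\rho$ to any weight change. Thus $\Delta^{-1}$ is moderate.

The matrix $-H\Delta^{-1}$ expresses the removed columns through the survivors. Substitute this into (7), and use (F1) and (F6). For every fixed $\delta''$ we obtain a frame of defect at most $\delta''m$ over the new flow, whose hard axes are the survivors in $\mathcal V$. This contradicts (3).

*Step 3: the matching.* The process therefore stops earlier. Each $u$ with $P_{uu}\ge1/3$ then has some $v\ne u$ with $P_{uv}>P_{uu}-\sigma$. Since $P_{uu}=\sum_vP_{uv}^2$, every diagonal entry is at most $1/2+\sigma$. By (10),
$$\sum_u(1/2+\sigma-P_{uu})\le C\delta'm .$$
All but $C\delta'm$ indices thus have $P_{uu}\ge0.49$. For these, $v$ is unique because $\sum_{v\ne u}P_{uv}^2\le1/4$. The symmetry of $P$ gives a matching of all but $C\delta'm$ columns, with
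$$|2P\mathbf 1_u-\mathbf 1_u-\mathbf 1_v|^2\le4(1/2+\sigma-P_{uu}).$$
Multiply the vectors $2P\mathbf 1_u$ by the current weights. The resulting absolute changes differ from $\mathbf 1_u+\mathbf 1_v$ by total squared norm at most $C\delta'm$.

Take any $Km$ rows of $T$. By (7) and (F6), the coordinate matrix of $F$ on them is a matrix of rank at most $C\delta m$ plus one of norm $O(1)$. This bound depends on $K$ and $\delta$, but not on $\delta'$ or on the choice of rows.

On the absolute changes above, this matrix equals $-\hat fs$, by (4). That contributes squared Hilbert–Schmidt norm at most $CK\rho^2m$. For small $\delta'$ and $\rho$, the required singular value bound follows.

Pairs of two basis columns give singular values $\sqrt2$ on their own rows, so there are at most $C\delta m$ of them. At least half of $\mathcal V$ consists of basis columns, so there are also at most $C\delta m$ pairs of two non-basis columns. Discard both kinds. ∎

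**Lemma C.9 (Independent columns lie on axes).** Let $R$ be any regular reference flow, with coordinates (7). Let $T$ be a set of $O(m)$ rows, and let $B\subseteq R$ be a set of columns on which the rows of $c+f$ have norm $O(1)$. Suppose that, for some $T_B\subseteq T$, the matrix $X_{T_B,B}$ is square with $|\det|\ge e^{-O(m)}$.

For fixed $\delta>0$, after deleting at most $C\delta m$ columns of $B$, we have
$$X_{T,B}=L+\text{negligible},$$
where $L$ has entries $O(1)$, with at most one nonzero entry per column and two per row.

*Proof.* Reduce $R$ to $F_0$, with basis weights on $T$ summing to $O(m)$. Take a frame of defect at most $\delta m$ over $F_0$ in which $T$ is hard.

Apply Lemma C.4 with $\mathcal C=R\setminus B$ and small $\theta$, prescribing the data of (7). The result is a regular flow. It consists of the reweighted columns of $F_0$, the columns $\theta B$, and at most $C\delta m$ *extra* columns.

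Replace the basis columns indexed by $T_B$ with $\theta B$. Up to row and column scaling, the new coordinates on $B$ are $X_{T_B,B}^{-1}X_{T_B}$, and the others are
$$X_i-X_{i,B}X_{T_B,B}^{-1}X_{T_B}.$$
By (F1) and (F4), this is again of the form (7), with the same $c$ and $f$ on the soft rows.

Reduce this flow to $F_1$. Keep total weight $O(m)$ on $B$, the extra columns, and the columns of $F_0$ outside the soft classes. Apply Lemma C.8 to $F_1$, including all hard rows. Write $\bar v$ for the column matched to $v\in B$. All but $C\delta m$ of these come from $F_0$.

We claim that all but $C\delta m$ of them have weight $O(1)$ relative to $F_0$. Otherwise, after diagonalizing, a large multiple of $\delta m$ of them are partners of soft rows $i$ whose weights tend to infinity. The weights of the corresponding $e_i$ then tend to infinity too.

These $e_i$ belong to $\mathcal V$, and their partners are matched elsewhere. So, apart from $C\delta m$ exceptions, each is matched outside its class.

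Consider these pair sums on their own rows, which have been divided by factors tending to infinity. The term $E\Gamma y$ is therefore negligible, and the diagonal entries of $f$ are $o(1)$ for all but $o(m)$ columns. Delete $\delta m$ columns of largest certifying weight. What remains of $c+f$ has bounded rows and $\Omega(m)$ entries $1-o(1)$. By (F5), this contradicts Lemma C.8. The claim follows.

On the rows $T$, the changes of coordinates from $F_0$ and $F_1$ to $R$ are moderate. So the vectors $v+\lambda_v\bar v$ are negligible on $T$, where $\lambda_v=O(1)$ and $\bar v$ now carries its weight in $F_0$.

Finally apply Lemma C.8 to $F_0$, including $T$ and the class rows of all $\bar v$. Apart from $o(m)$ exceptions, each $\bar v$ is a basis column or is matched to one. Each basis column arises at most twice. All but $\delta m$ basis weights on $T$ are $O(1)$, which gives $L$. ∎

### C.7 Lowering the Scale

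Let $R$ be the flow of Proposition C.7. We first extract samples to which Lemma C.9 applies.

**Lemma C.10 (Sampling).** Let $p$ have total $O(m)$ and certify $O(1)$ light matrices, including $f$. Let $\mathcal C\subseteq R$ satisfy $p(\mathcal C)=\Omega(m)$, and let each of its columns mark at most two rows. Let $\pi$ be row weights of total at most $m$. Let $\alpha_j$ have pairwise nonnegative inner products, with $|\alpha_j|=O(p_j)$ and $|\sum_{\mathcal C}\alpha_j|^2=O(m)$.

Then there is a regular reference flow with basis $(N_ie_i)$, where $N_i\ge1/2$ and $N_i=O(1)$ on $G$. It contains a list $B$ of $\Theta(m)$ columns $t_ju_j$, with $j\in\mathcal C$ and $t_jp_j=\Theta(1)$, such that:

1. on $B$, the rows of $c$ and of the certified matrices, divided by $N_i$, have norm $O(1)$;
2. if $j\in B$ marks $i$, then $N_i=O(1+t_j|c_{ij}|)$;
3. $\sum\pi_iN_i=O(m)$ and $|\sum_Bt_j\alpha_j|^2=O(m)$.

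*Proof.* Make hard the rows of $G$ and all classes of $p$-mass above 1. Color the rows red or blue at random. Keep a column if its soft class, when it has one, is red, and its other marked rows are blue. Some coloring keeps an eighth of the mass. Let each column also mark its soft class.

By Proposition C.7 and (F6), there is a frame of $R$ over itself with defect at most $\delta m$. Discarding at most half of the remaining mass, we may assume $\hat p_j=O(p_j)$ on $\mathcal C$.

Group the columns by soft class, treating each split column without one as its own group. Apply Lemma C.4 with $\theta=\theta_0$, prescribing the data of (9) and the certified matrices. Preserve the sums of $p_j$ and of $\sum_i\pi_i|c_{ij}|$. Append to $\alpha_j$ the unit vector of its group, multiplied by $p_j$.

By (d), the squared $p$-masses of the sampled groups sum to $O(m)$. So $\Omega(m)$ groups are occupied, with a constant independent of $\delta$.

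Discard every group that contains a sampled column with $t_j\hat p_j<q_0$, or one marking a row with $s_i>\Lambda$, or more than $\Lambda$ sampled columns. For a large fixed $\Lambda$, parts (b) and (d) show that at most $C\delta m$ groups are lost. Choose $\delta$ small.

From each remaining group, put a column with largest $t_j|c_j|$ into $B$. Property 2 holds because blue soft classes contain no sampled column. Properties 1 and 3 follow from (a)–(d) and the nonnegativity of the inner products. ∎

**Proposition C.11 (The quotient lies on lines).** There is an orthogonal projection $y\mapsto\bar y$ of corank $o(m)$ such that
$$\sum_j\operatorname{dist}\Big(\bar y_j,\ \bigcup_{l\in G}\mathbb R\,\bar y(e_l)\Big)=o(m).$$

*Proof.* Fix $\delta$, and project off the top $\delta m$ eigenvectors of $\sum y_jy_j^\top/|y_j|$. The projected operator has norm $O(1)$. So does $\bar Y$, because the $e_l$ are columns of $R$ with $|y(e_l)|=O(1)$. By diagonalizing, it suffices to prove the estimate for this projection.

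Suppose it fails, and take $p_j\ge|y_j|$. The columns at distance $\Omega(p_j)$ from the lines have $p$-mass $\Omega(m)$. Sample them by Lemma C.10, with $\alpha_j=\bar y_j\bar y_j^\top/p_j$.

The fourth powers of the singular values of $\bar y_B$ sum to $O(m)$. So $\bar y_B=\bar YX_{G,B}$ is non-negligible by (F5), and so is $X_{G,B}$.

Choose a square submatrix by (F4), apply Lemma C.9, and multiply by $\bar Y$. We obtain $\Omega(m)$ vectors $\bar y(v)-\lambda_v\bar y(e_{l(v)})$ forming a negligible matrix. But they have norm $\Omega(1)$, and the fourth powers of their singular values still sum to $O(m)$. This contradicts (F5). ∎

**Proposition C.12 (The errors are small).** Suppose that on some set of columns
$$X=c+f'+EY^{-1}\varrho+\ell,$$
with $f'$ light, $\sum|\varrho_j|=o(m)$ and $\operatorname{rank}\ell=o(m)$. Let $c'$ retain one entry of largest magnitude from each column of $c+f'$. Then $\Xi=c+f'-c'$ is a matrix of size $o(m)$ plus one of rank $o(m)$.

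*Proof.* If $p$ certifies $f'$, then $|\Xi_{ij}|\le|f'_{ij}|+\min(|c_{ij}|,2p_j)$. So $\Xi$ is light. Choose $p$ of total $\Theta(m)$ certifying $f$, $f'$ and $\Xi$, and put $h_{ij}=\Xi_{ij}^2/p_j$.

Outside a set of $p$-mass $o(m)$ we have $|\varrho_j|=o(p_j)$. We sample only such columns, and each marks the rows of its two largest entries in $c+f'$. In a sample, rows are divided by $N_i$ unless stated otherwise.

*Step 1: no sample is bad.* Call a sample $B$ *bad* if, for every $B'\subseteq B$ of size $\Omega(m)$, the matrix $\Xi_{T,B'}$ is non-negligible for some set $T$ of $O(m)$ rows.

Suppose that $T$ contains the marked rows of $B'$, and that $X_{T,B'}-L$ is negligible, with $L$ as in Lemma C.9 and possibly zero. We show that $\Xi_{T,B'}$ is negligible.

The matrix $c+f'-L$ is negligible and has bounded rows. By (F5), all its entries are $o(1)$ outside $o(m)$ columns. Consider one of the other columns. If $L$ has its entry at the position of $c'$, then $L-c'=o(1)$ there.

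Otherwise the normalized entry of $c'$ is $o(1)$. By property 2, its unnormalized value is $o(1)$ as well. Hence the whole column, and the entry of $L$, are $o(1)$. In both cases the column of $L-c'$ has norm $o(1)$. So $\Xi_{T,B'}$ is negligible.

Now suppose $B$ is bad. Taking $L=0$ shows that some $X_{T,B}$ is non-negligible. By (F4), it has a square submatrix on $\Omega(m)$ columns $B'$ to which Lemma C.9 applies. For every $T$ and every fixed $\delta$, the matrix $\Xi_{T,B'}$ is then negligible after deleting $C\delta m$ columns. So it is negligible, a contradiction.

*Step 2: $\sum_j\max_i|\Xi_{ij}|=o(m)$.* Otherwise the columns with $\max_i|\Xi_{ij}|=\Omega(p_j)$ have $p$-mass $\Omega(m)$. Sample them. At the second marked row we have $t_j|c_{ij}|=O(1)$, so $N_i=O(1)$. The first test in (F5) makes the sample bad.

*Step 3: weighted column norms.* Fix $\delta\in(0,1/4)$, and take any row weights $\pi$ of total $m$. Let $Q$ project $\ell_2(1/p)$ onto the top $\delta^2m$ eigenvectors of $\sum_i\pi_i\Xi_i\otimes\Xi_i$. Let $\xi_j\in\ell_2(\pi)$ be the columns of $\Xi(I-Q)$.

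These are the images of the columns of $\Xi$ under one orthogonal projection. The operator $\sum\xi_j\otimes\xi_j/p_j$ has norm $O(1)$ and trace at most $m$. We claim that
$$\sum_j|\xi_j|=o(m). \tag{11}$$

Suppose not, and regard $h_j=(h_{ij})_i$ as a vector in $\ell_2(\pi)$. We have $\sum|h_j|^2/p_j\le m$. By Cauchy–Schwarz and Markov's inequality, the columns with $|\xi_j|=\Theta(p_j)$ and $|h_j|=O(p_j)$ have $p$-mass $\Omega(m)$. Sample them with $\alpha_j=(\xi_j\otimes\xi_j/p_j,\ h_j)$.

Let $B'\subseteq B$ have size $\Omega(m)$. By the second test in (F5), the unnormalized matrix $\Xi_{B'}$, as a map into $\ell_2(\pi)$, has $\Omega(m)$ singular values $\Omega(1)$.

The rows with $N_i>\Lambda$ have $\pi$-mass $O(m/\Lambda)$. Since $\sum_i\pi_i(\sum_Bt_jh_{ij})^2=O(m)$, they contribute only $O(m/\sqrt\Lambda)$ to the squared Hilbert–Schmidt norm. Delete them, for a large fixed $\Lambda$. There remain $r=\Omega(m)$ singular values $\Omega(1)$.

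By Cauchy–Binet, summing over sets of remaining rows,
$$\sum_{|T|=r}\Big(\prod_{i\in T}\pi_i\Big)\det\big(\Xi_{T,B'}\Xi_{T,B'}^\top\big)\ge e^{-O(m)}.$$
The products sum to at most $m^r/r!\le e^m$, so some determinant is at least $e^{-O(m)}$. Its rows have norm $O(1)$, so that submatrix is non-negligible. Thus $B$ is bad, which proves (11).

*Step 4: all rows at once.* Let $Q$ range over self-adjoint operators on $\ell_2(1/p)$ with $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le\delta^2m$. Let $p'$ range over weights with $p'\ge\delta p$ and $\sum p'\le2\delta\sum p$. The function
$$\sum_i\pi_i\sum_j(\Xi(I-Q))_{ij}^2/p'_j$$
is convex in $(Q,p')$ and linear in $\pi$.

For any $\pi$, take $Q$ from Step 3 and $p'-\delta p$ proportional to $|\xi_j|$. By (11), the value is $o(m)$. The minimax theorem therefore gives one pair $(Q,p')$ for which every row of $\Xi(I-Q)$ has norm $o(1)$ in $\ell_2(1/p')$.

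Let $Q_1$ be the part of $Q$ with eigenvalues above $\delta$. It has rank at most $\delta m$. The rows of $\Xi(Q-Q_1)$ have squared norm at most $\delta$ in $\ell_2(1/p')$. So the rows of $\Xi-\Xi Q_1$ have norm at most 1 there.

By Step 2 and (F3), the column maxima of $\Xi-\Xi Q_1$ sum to $O(\sqrt\delta\,m)$. Its size is therefore $O(\sqrt\delta\,m)$, with a constant independent of $\delta$. Diagonalize. ∎

### C.8 End of the Proof

By Proposition C.11, write
$$\bar y_j=\lambda_j\bar y(e_{l(j)})+\varrho_j,\qquad\sum|\varrho_j|=o(m),\qquad|\lambda_j|\,|\bar y(e_{l(j)})|\le|y_j| .$$
If $G$ is empty, all these terms are absent. Let $H$ have columns $\lambda_jE_{\cdot,l(j)}$. By (9),
$$X=c+f+H+EY^{-1}\varrho+\ell,\qquad\operatorname{rank}\ell=o(m).$$

For $\gamma>0$, define
$$A_\gamma=\Big\{l\in G:\ |\bar y(e_l)|\le\gamma\ \text{ or }\sum_{l(j)=l}|y_j|\ge1/\gamma\Big\}.$$
For fixed $\gamma$, the matrix $H$ is light on the columns with $l(j)\notin A_\gamma$, with weights proportional to $|y_j|$. Proposition C.12 applies to them with $f'=f+H$. By diagonalizing, its conclusion holds on these columns for some $\gamma=o(1)$.

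For this $\gamma$ we have $|A_\gamma|=o(m)$, because $Y^{-1}$ is moderate and the projection has corank $o(m)$. So $H$ has rank $o(m)$ on the other columns, and Proposition C.12 applies to them with $f'=f$.

Finally, (F6) splits $EY^{-1}\varrho$ into a matrix of size $o(m)$ and one of rank $o(m)$. Altogether,
$$X=c''+f''+\ell'',\qquad\operatorname{size}f''=o(m),\qquad\operatorname{rank}\ell''=o(m),$$
where $c''$ has at most one nonzero entry per column. On the basis columns, take $c''$ to be the identity and the other terms to be zero. Then every row of $|c''|$ sums to at least 1.

Let $r_j=\Omega(\mu_j)$ be the total coefficient of $v_j$ in $R$. Multiply all columns of that atom by $\theta+\mu_j/r_j$, with $\theta>0$ small and fixed. The new list has sum zero, cost at most 2, and coefficient at least $\mu_j$ on each atom.

These multipliers are $\Theta(1)$. After dividing each row by its class mass, we obtain (8) with $o(m)$ in place of $m$. Since $m\to\infty$, this contradicts the minimality of $m$ and proves Theorem 3.1. ∎
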